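\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Mt}{\widetilde{\mathcal{M}}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Finite-Time Convergence\\ for SOR Minimax Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite-time bound of Gautam, Mandal and Bhatnagar for successive
over-relaxation minimax Q-learning with linear function approximation. Existing
proofs of such bounds either split off an averaged noise process or smooth the norm
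by a Moreau envelope. We give a half-page proof that does neither. It follows one
number, the logarithm of the mean hyperbolic cosine of the coordinate errors, and
uses only convexity, Hoeffding's lemma and Markov's inequality. The original theorem
is false as printed: its bound differs in two places from the one in its own proof,
and its projection onto a Euclidean ball needs a large enough radius. We show by
examples that these corrections are necessary, and we prove the corrected theorem
with smaller constants and weaker step-size conditions.
\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning $\cdot$ Two-Player Zero-Sum Game
$\cdot$ Stochastic Approximation

\section{Introduction}
A two-player zero-sum Markov game models sequential decisions made against an
opponent \cite{shapley}. When the dynamics are unknown, minimax Q-learning
\cite{littman} estimates the value of the game from sampled transitions. Successive
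over-relaxation (SOR) aims to speed up Q-learning by lowering the contraction factor
of the Bellman operator. It was developed for one agent in \cite{kamanchi} and for
tabular games in \cite{diddigi}.

Gautam, Mandal and Bhatnagar \cite{gmb} combine SOR minimax Q-learning with function
approximation. For linear features they model the parameter update as a projected
stochastic approximation (SA) scheme driven by a max-norm contraction. Their main
theorem \cite[Theorem~1]{gmb} bounds the error after $T$ steps by $O(T^{-1/2})$ with
high probability. Its proof uses an unrolled error decomposition, two lemmas on
products of step sizes, the Azuma--Hoeffding inequality and an induction over the
whole history.

In this paper, we replace that argument by a one-step inequality for a deterministic
scalar sequence. Our contributions are the following.\\
1. We give a short, self-contained proof of the finite-time bound
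(Theorem~\ref{thm:main}). It needs no unrolling, no auxiliary process, no Taylor
expansion and no union bound over time.\\
2. The same proof halves the leading constant and improves the factor in front of
$\sqrt{\log(1/\delta)}$ from $(1-\gamma')^{-1}$ to $(1-\gamma')^{-1/2}$, where
$\gamma'$ is the contraction factor and $\delta$ the failure probability.\\
3. We do not prove the statement exactly as printed in \cite{gmb}, because it is
false. We prove the bound that the proof in \cite{gmb} sets out to establish. For
projection onto a Euclidean ball we add a condition on the radius, which is
necessary up to a constant factor (Proposition~\ref{prop:necessary}).

\section{Related Works}
The proof in \cite{gmb} is modelled on Qu and Wierman's analysis of asynchronous SA
\cite{qu}. That method needs a noise estimate at every time up to $T$. The resulting
union bound puts a factor $\sqrt{\log T}$ in the bound of \cite{qu}. The proof in
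\cite{gmb} uses the estimate at every time without taking this union bound. It also
drops the projection in its first line. Both points have to be addressed to obtain
the bound claimed there.

The simplest earlier route that we know is noise averaging. Wainwright
\cite{wainwright} sandwiches the error using an autoregressive noise process and two
scalar sequences. Chandak \cite{chandak} gives an elementary treatment for arbitrary
norms. He subtracts the averaged noise from the iterates, proves a drift inequality
for the difference, bounds the averaged noise by Azuma--Hoeffding, and feeds that
bound into the drift inequality. His main concentration theorem holds at all times
at once and has a logarithmic factor in time. The subtraction relies on the update
being additive, and a projection destroys this.

The other standard route smooths the squared norm by a generalized Moreau envelope
\cite{cmss,survey}. Chen, Maguluri and Zubeldia \cite{cmz} obtain concentration
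bounds, with no $\log T$ at a fixed time, from a recursion for the log-moment
generating function of such an envelope. Their work is the closest to ours in
method, and we take from it the idea of tracking a log-moment generating function.
Bonnerjee and Ramdas \cite{br} also start from one-step recursions, which they unroll
to get data-dependent bounds for Q-learning and other algorithms. All these works
cover situations that we do not, such as asynchronous updates, general norms or
unbounded iterates. Table~\ref{tab} in the Appendix compares the ingredients.

Our potential is classical. It is the log-sum-exp smoothing of a maximum
\cite{nesterov}, and its exponential is the hyperbolic cosine potential of load
balancing and online discrepancy \cite{ptw,bs}. What we add is the observation that
it removes most of the work in the present problem. If one parameter serves as both
the smoothing parameter and the argument of the moment generating function, then
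Hoeffding's lemma handles the noise term by term, and plain convexity handles the
contraction.

\section{Background}
Consider a game with states $\mathcal S$, action sets $\mathcal A$ and $\mathcal O$,
transition kernel $\mathcal P$, reward $\mathrm R$ and discount factor
$\gamma\in(0,1)$. Write $\val$ for the value of a matrix game. For a relaxation
parameter $w\ge1$, the SOR minimax Bellman equation \cite{diddigi} reads
\[
Q^*(s,a,o)=w\Big[\mathrm R(s,a,o)+\gamma\sum_{s'}\mathcal P(s'\mid s,a,o)
\val Q^*(s',\cdot,\cdot)\Big]+(1-w)\val Q^*(s,\cdot,\cdot).
\]
Throughout, $\|\cdot\|$ is the max-norm on $\R^d$ and $\|\cdot\|_2$ is the Euclidean
norm. We use Hoeffding's lemma \cite{hoeffding} in its conditional form: if
$|X|\le m$ and $\E[X\mid\cF]=0$, then $\E[e^{X}\mid\cF]\le e^{m^2/2}$. (Bounding
$e^x$ by its chord on $[-m,m]$ gives $\E[e^X\mid\cF]\le\cosh m\le e^{m^2/2}$.)

\section{Proposed Potential Function}
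For $\lambda>0$, let $\ell=\log(2d)/\lambda$ and define $\Phi:\R^d\to\R$ by
\begin{equation}\label{eq:phi}
e^{\lambda\Phi(x)}=\frac1d\sum_{i=1}^d\cosh(\lambda x_i)
=\frac1{2d}\sum_{i=1}^d\big(e^{\lambda x_i}+e^{-\lambda x_i}\big).
\end{equation}
The function $\Phi$ is convex, by H\"older's inequality, and nondecreasing in each
$|x_i|$. The right side of \eqref{eq:phi} is an average of $2d$ positive numbers, the
largest of which is $e^{\lambda\|x\|}$. Hence
\begin{equation}\label{eq:sandwich}
\Phi(x)\le\|x\|\le\Phi(x)+\ell .
\end{equation}

\section{Finite-Time Convergence Analysis}
We first give the recursion and the assumptions, and then the theorem with its
complete proof. With features $\psi(s,a,o)\in\R^d$, the Q-function is approximated by
$\psi(s,a,o)^\top\theta$. The recursion analyzed in \cite{gmb} is
\begin{equation}\label{eq:rec}
\theta_{t+1}=\Pi\big((1-\alpha_t)\theta_t+\alpha_t(F(\theta_t)+\cM(t))\big),
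\qquad \alpha_t=\frac{\cH}{t+t_0}.
\end{equation}
Here $F(\theta)$ is the mean, over a sampled transition $(s,a,o,s')$, of
\[
\psi(s,a,o)\Big[w\big(\mathrm R(s,a,o)+\gamma\val(\psi(s',\cdot,\cdot)^\top\theta)\big)
+(1-w)\val(\psi(s,\cdot,\cdot)^\top\theta)\Big],
\]
and $\cM(t)$ is the deviation of the sample at time $t$ from $F(\theta_t)$. The
iterates are adapted to a filtration $(\cF_t)$. As in \cite{gmb}, the game enters
only through the following hypotheses.

\begin{assumption}\label{a1}
For some $\gamma'\in[0,1)$, we have $\|F(x)-F(y)\|\le\gamma'\|x-y\|$ for all
$x,y\in\R^d$. We write $\theta^*$ for the fixed point of $F$.
\end{assumption}
\begin{assumption}\label{a2}
The noise $\cM(t)$ is $\cF_{t+1}$-measurable, $\E[\cM(t)\mid\cF_t]=0$, and
$\|\cM(t)\|\le\Mt$ almost surely, for a constant $\Mt>0$.
\end{assumption}

A third assumption in \cite{gmb} concerns exploration. It only supplies constants
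$\sigma\in(0,1)$ and $\tau\ge1$, and we do not need it. The other hypotheses of
\cite[Theorem~1]{gmb} are
\begin{equation}\label{eq:hyp}
\|\theta^*\|\le Z,\qquad \|\theta_t\|\le Z\ \text{ for all }t,\qquad
t_0\ge\max(4\cH,\tau),\qquad \cH\ge\frac{2}{\sigma(1-\gamma')}.
\end{equation}
The proof there sets out to show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
\|\theta_T-\theta^*\|\le
\frac{4\Mt\sqrt{\cH\log(2d/\delta)}}{(1-\gamma')\sqrt{T+t_0}}
+\frac{4Z(\tau+t_0)}{(1-\gamma')(T+t_0)};
\end{equation}
see the constants $C_\xi$ and $C'_\xi$ in that proof. In the printed statement, the
first term has $1-\delta$ in place of $1-\gamma'$ and $\log(1/\delta)$ in place of
$\log(2d/\delta)$. Neither can be kept (Proposition~\ref{prop:necessary}), so
\eqref{eq:target} is the bound to prove.

The map $\Pi$ also needs care. It is introduced in \cite{gmb} as a projection onto a
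Euclidean ball, following \cite{bhandari}. However, \eqref{eq:hyp} refers to the
max-norm ball, and the proof treats $\Pi$ as the identity. We cover all three cases:
\begin{itemize}
\item[(P1)] $\Pi$ is the identity;
\item[(P2)] $\Pi$ projects onto $\{\|\theta\|\le Z\}$ by clipping each coordinate to
$[-Z,Z]$;
\item[(P3)] $\Pi$ is the Euclidean projection onto $\{\|\theta\|_2\le Z\}$, and
$Z\ge2\sqrt d\,\|\theta^*\|$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\Pi$ be as in (P1), (P2) or
(P3). Suppose that $\|\theta_0\|\le Z$, $\|\theta^*\|\le Z$ and
$t_0\ge\cH\ge2/(1-\gamma')$. Fix $T\ge0$ and $\delta\in(0,1)$, and put
$L=\log(2d)+(1-\gamma')\log(1/\delta)$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\theta_T-\theta^*\|\le\frac{2\Mt\sqrt{\cH L}}{(1-\gamma')\sqrt{T+t_0}}
+\frac{2Zt_0}{T+t_0}.
\end{equation}
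In particular, since $L\le\log(2d/\delta)$, the bound \eqref{eq:target} holds under
\eqref{eq:hyp}.
\end{theorem}

\begin{proof}
Write $\kappa=1-\gamma'$ and $\Delta_t=\theta_t-\theta^*$, and fix $\lambda>0$. We
follow the numbers
\[
u_t=\frac1\lambda\log\E\,e^{\lambda\Phi(\Delta_t)} .
\]

\emph{Projection.} For every $x\in\R^d$,
\begin{equation}\label{eq:proj}
\Phi(\Pi x-\theta^*)\le\Phi(x-\theta^*).
\end{equation}
This is clear for (P1) and (P2), which move no coordinate away from $\theta^*_i$. For
(P3) we may assume $\|x\|_2>Z$, so that $\|x-\theta^*\|_2\ge\sqrt d\,\|\theta^*\|$.
The function $\cosh\sqrt s=\sum_k s^k/(2k)!$ is convex on $[0,\infty)$, and therefore
\[
e^{\lambda\Phi(x-\theta^*)}\ge\cosh\big(\lambda\|x-\theta^*\|_2/\sqrt d\,\big)
\ge\cosh(\lambda\|\theta^*\|)\ge e^{\lambda\Phi(0-\theta^*)} .
\]
As $\Pi x$ lies on the segment from $0$ to $x$, convexity of $\Phi$ gives
\eqref{eq:proj}.

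\emph{One step.} Let $y_t=(1-\alpha_t)\Delta_t+\alpha_t(F(\theta_t)-\theta^*)$, and
note that $\alpha_t\le1$. By convexity, \eqref{eq:sandwich} and Assumption~\ref{a1},
\begin{equation}\label{eq:drift}
\Phi(y_t)\le(1-\alpha_t)\Phi(\Delta_t)+\alpha_t\gamma'\|\Delta_t\|
\le(1-\kappa\alpha_t)\Phi(\Delta_t)+\alpha_t\gamma'\ell .
\end{equation}
By \eqref{eq:proj}, $\Phi(\Delta_{t+1})\le\Phi(y_t+\alpha_t\cM(t))$. Hoeffding's lemma,
applied to each exponential in \eqref{eq:phi}, then gives
\[
\E\big[e^{\lambda\Phi(\Delta_{t+1})}\mid\cF_t\big]
\le e^{\lambda\Phi(y_t)+\lambda^2\Mt^2\alpha_t^2/2}.
\]
Insert \eqref{eq:drift}, take expectations, and use Jensen's inequality
$\E X^\rho\le(\E X)^\rho$ with $\rho=1-\kappa\alpha_t\in[0,1]$. We get
\begin{equation}\label{eq:scalar}
u_{t+1}\le(1-\kappa\alpha_t)u_t+\alpha_t\gamma'\ell+\tfrac12\lambda\Mt^2\alpha_t^2 .
\end{equation}

\emph{Induction.} Let $K=2Z/\alpha_0+\lambda\Mt^2/\kappa$. We claim that
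$u_t\le\gamma'\ell/\kappa+K\alpha_t$. This holds at $t=0$ because $u_0\le2Z$. If it
holds at $t$, then \eqref{eq:scalar}, $\lambda\Mt^2\le\kappa K$ and $\kappa\cH\ge2$ give
\[
u_{t+1}-\frac{\gamma'\ell}{\kappa}\le K\alpha_t\Big(1-\frac{\kappa\alpha_t}2\Big)
\le K\alpha_t\Big(1-\frac1{t+t_0}\Big)\le K\alpha_{t+1}.
\]

\emph{Conclusion.} By Markov's inequality,
$\Phi(\Delta_T)\le u_T+\log(1/\delta)/\lambda$ with probability at least $1-\delta$.
On this event, \eqref{eq:sandwich} gives
\[
\|\Delta_T\|\le\frac{\ell}{\kappa}+\frac{\log(1/\delta)}{\lambda}+K\alpha_T
=\frac1\kappa\Big(\frac L\lambda+\lambda\Mt^2\alpha_T\Big)+\frac{2Zt_0}{T+t_0}.
\]
The choice $\lambda=\sqrt{L/(\Mt^2\alpha_T)}$ yields \eqref{eq:main}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} gives the sample complexity $O(\epsilon^{-2})$ claimed in
\cite{gmb}, with no factor $\log(1/\epsilon)$. The radius in (P3) can be chosen
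without knowing $\theta^*$, since $\|\theta^*\|\le\|F(0)\|/(1-\gamma')$.
\end{remark}

\begin{remark}\label{rem:literal}
Read literally, the formula for the projection in \cite{gmb} selects the point of the
Euclidean ball that is nearest in the max-norm. Appendix~\ref{app:literal} shows that
our proof gives \eqref{eq:target} for this map too, when $Z\ge3\sqrt d\,\|\theta^*\|$.
\end{remark}

The next result justifies our departures from the printed statement. It is proved in
Appendix~\ref{app:necessary} and is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:necessary}
Each of the following occurs for some finite game that satisfies all the hypotheses
of \cite[Theorem~1]{gmb}.
\begin{enumerate}
\item[(a)] The printed bound fails, although $d=1$ and the projection never acts.
\item[(b)] The bound \eqref{eq:target} fails if $\log(2d/\delta)$ is replaced by
$\log(1/\delta)$, although the projection never acts.
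\item[(c)] For any $d\ge2$ and any ratio $Z/\|\theta^*\|\in[1,\sqrt d)$, iterates
confined to $\{\|\theta\|_2\le Z\}$ stay a fixed distance from $\theta^*$.
\item[(d)] The bound \eqref{eq:target} fails for the Euclidean projection onto
$\{\|\theta\|_2\le Z\}$ with $Z=\frac13\sqrt d\,\|\theta^*\|$, although
$\|\theta^*\|_2<Z$.
\end{enumerate}
\end{proposition}

\section{Conclusions}
The finite-time bound for SOR minimax Q-learning with linear features follows from
the scalar recursion \eqref{eq:scalar}. The argument accounts for the projection,
loses no logarithm in $T$, and improves the constants. Like the theorem of
\cite{gmb}, it concerns the recursion \eqref{eq:rec} and takes the contraction
property as a hypothesis. It does not determine which features have that property,
and it does not cover deep networks.

\appendix
\section{Appendix}

\subsection{Proof of Remark~\ref{rem:literal}}\label{app:literal}
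Let $b=\|\theta^*\|$ and $Z\ge3\sqrt d\,b$. Keep the other hypotheses of
Theorem~\ref{thm:main} and the value $\lambda=\sqrt{L/(\Mt^2\alpha_T)}$.

Suppose $\|x\|_2>Z$. Among the points within max-norm distance $r$ of $x$, the unique
one of least Euclidean norm has coordinates $z_i=\sign(x_i)(|x_i|-r)_+$. So the
nearest point of the ball is $\Pi x=z$, with $r>0$ chosen so that $\|z\|_2=Z$.

\emph{Case $\lambda b\ge\log d$.} If $z_i\ne0$ then $x_i-z_i=r\sign(z_i)$, and if
$z_i=0$ then $|x_i-z_i|\le r$. In both cases, convexity of $\cosh$ gives
\[
\cosh(\lambda(x_i-\theta_i^*))-\cosh(\lambda(z_i-\theta_i^*))
\ge\lambda(x_i-z_i)\sinh(\lambda(z_i-\theta^*_i))
\ge\lambda r\sinh(\lambda(|z_i|-b)).
\]
Some $|z_j|$ is at least $3b$, so
\[
\sum_i\sinh(\lambda(|z_i|-b))\ge\sinh(2\lambda b)-d\sinh(\lambda b)
=\big(2\cosh(\lambda b)-d\big)\sinh(\lambda b)\ge0 .
\]
Thus \eqref{eq:proj} holds, and the proof of Theorem~\ref{thm:main} applies unchanged.

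\emph{Case $\lambda b<\log d$.} We have $\Phi(\Pi x)\le\Phi(x)$ and
$\|F(\theta)\|\le\gamma'\|\theta\|+(1+\gamma')b$. The proof of Theorem~\ref{thm:main}
therefore applies to $\theta_t$ in place of $\Delta_t$, with
$\gamma'\ell+(1+\gamma')b$ in place of $\gamma'\ell$. It bounds $\|\theta_T\|$ by the
right side of \eqref{eq:main} plus $(1+\gamma')b/\kappa$. Hence
$\|\theta_T-\theta^*\|$ exceeds that right side by at most
$2b/\kappa\le2L/(\kappa\lambda)$, which is the first term of \eqref{eq:main}. Doubling
that term still gives \eqref{eq:target}. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}
In every example, $w=1$ and the triples $(s,a,o)$ are sampled independently and
uniformly. The exploration assumption of \cite{gmb} asks that each index have
probability at least $\sigma$ of being sampled, given the history $\tau$ steps
earlier. It therefore holds with $\tau=1$ and some $\sigma\in(0,1)$. We take
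$\cH=2/(\sigma\kappa)$ and any $t_0\ge4\cH$, where $\kappa=1-\gamma'$. Let $G$ denote a
standard normal variable.

\begin{lemma}\label{lem:clt}
Let $x_0=0$ and $x_{t+1}=(1-\kappa'\alpha_t)x_t+\alpha_t\varepsilon_t$, where
$\kappa'\in(0,1]$, $\kappa'\cH\ge2$, and the $\varepsilon_t$ are i.i.d., bounded and
centered, with variance $\nu>0$. Then $\sqrt T\,x_T$ converges in law to
$\cH\sqrt{\nu/(2\kappa'\cH-1)}\,G$.
\end{lemma}
\begin{proof}
Let $P_t=\prod_{l<t}(1-\kappa'\alpha_l)$, so that $P_t\sim Ct^{-\kappa'\cH}$ for some
$C>0$. The weight of $\varepsilon_t$ in $\sqrt T\,x_T$ is
$\sqrt T\alpha_tP_T/P_{t+1}$. These weights are uniformly $O(T^{-1/2})$, and the sum of
their squares tends to $\cH^2/(2\kappa'\cH-1)$. Lindeberg's central limit theorem
applies.
\end{proof}

(a) Take one state and $\psi\equiv1$. The opponent has one action, and the agent has
two actions with rewards $\pm1$. Then $F(\theta)=\gamma\theta$, $\theta^*=0$, $\Mt=1$,
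and the $\cM(t)$ are independent random signs. Let $\gamma'=\gamma=0.999$ and
$\sigma=1/2$, so that $\cH=4000$ and $\kappa\cH=4$. With $\theta_0=0$ and $Z=1/\kappa$,
the unprojected iterates stay in $[-Z,Z]$. Take $\delta=1/2$. The printed bound,
multiplied by $\sqrt T$, tends to $8\sqrt{\cH\log2}$. By Lemma~\ref{lem:clt}, the
probability that it holds tends to
\[
\mathbb P\big(|G|\le8\sqrt{7\log2/\cH}\big)\le\mathbb P(|G|\le0.3)<1/2 .
\]

(b) Take $\mathcal S=\{-1,0,1\}^d$, one action for each player, $\psi(s)=s$ and
$\mathrm R\equiv1$. Let every transition lead to the state $0$. Then $F\equiv0$,
$\Mt=1$, and $\cM(t)$ has independent coordinates of variance $2/3$. With $\theta_0=0$
and $Z=\sqrt d$, the iterates stay in $[-1,1]^d$ and are never projected. By
Lemma~\ref{lem:clt} with $\kappa'=1$, the coordinates of $\sqrt T\,\theta_T$ tend to
independent centered normal variables of variance at least $\cH/3$. For
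$\gamma'=\delta=1/2$, the limiting probability that the modified bound holds is at
most $\mathbb P(|G|\le8\sqrt{3\log2})^d$. This is less than $1/2$ for large $d$.

\medskip
For (c) and (d), let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, let
$\mathbf 1$ be the all-ones vector, and fix $v\in\R^d$. Take states $1,\dots,d$, one
action for each player, $\gamma=3/4$, $\psi(s)=\sqrt d\,\mathbf e_s$ and
$\mathrm R(s)=\sqrt d\,(v_s-\gamma v_1)$. Let every transition lead to state $1$. Then
\[
F(x)=v+\tfrac34(x_1-v_1)\mathbf 1,\qquad\gamma'=\tfrac34,\qquad\theta^*=v .
\]
On the ball of radius $Z$, the noise is bounded by a constant $\Mt$ that does not
depend on $t_0$.

(c) Let $v=\mathbf 1$ and $1\le Z<\sqrt d$. Every point of the Euclidean ball has a
coordinate at most $Z/\sqrt d$. So $\|\theta_t-\theta^*\|\ge1-Z/\sqrt d>0$ for all $t$.

(d) Let $v=\mathbf e_1$, $d\ge10$ and $Z=\sqrt d/3>1$. Start at
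$\theta_0=p=\frac13(1,-1,\dots,-1)$, which has $\|p\|_2=Z$. Since $F(p)=\frac32p$, we
have $\Pi((1-\alpha_t)p+\alpha_tF(p))=p$. Thus $p$ is a spurious equilibrium, at
distance $\|p-\theta^*\|=2/3$ from the fixed point.

It remains to control the noise. In the Euclidean norm, $\Pi$ is nonexpansive and $F$
is $\sqrt d$-Lipschitz. So $m_t=\E\|\theta_t-p\|_2^2$ satisfies $m_0=0$ and
\[
m_{t+1}\le(1+\sqrt d\,\alpha_t)^2m_t+d\Mt^2\alpha_t^2 .
\]
Fix an integer $k\ge24Z$, put $T=kt_0$, and let $t_0\to\infty$ through the integers.
Since $\alpha_t\le\cH/t_0$, we get
$m_T\le e^{2\sqrt d\,k\cH}d\Mt^2k\cH^2/t_0\to0$. Hence $\|\theta_T-\theta^*\|\to2/3$ in
probability, whereas the right side of \eqref{eq:target} tends to
$16Z/(k+1)<2/3$. \hfill$\Box$

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|p{4.6cm}|p{4.6cm}|c|}
\hline
Proof & Objects followed & Treatment of the noise & Projection\\ \hline
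\cite{qu} & unrolled error and weighted noise sums & Azuma--Hoeffding at each time,
then a union bound & none\\ \hline
\cite{gmb} & unrolled error and weighted noise sum & Azuma--Hoeffding at each time &
dropped\\ \hline
\cite{chandak} & averaged noise and auxiliary iterates & Azuma--Hoeffding at each
time, then a union bound & none\\ \hline
\cite{cmz} & generalized Moreau envelope & log-moment generating function recursion
and Ville's inequality & none\\ \hline
This paper & the number $u_t$ & Hoeffding's lemma and one use of Markov's inequality &
covered\\ \hline
\end{tabular}
\caption{Ingredients of high-probability proofs for contractive SA.}
\label{tab}
\end{table}

\end{document}
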